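# WORST-CASE GROWTH OF APPROXIMATE KKT MULTIPLIERS IN POLYNOMIAL GENERALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local solutions of a bilevel problem constrained by a variational inequality satisfy approximate Karush–Kuhn–Tucker (AKKT) conditions when the lower-level sets are uniformly compact and Mangasarian–Fromovitz regular. We ask how large the multiplier of the gap function must be at accuracy $\varepsilon$, for polynomial data of degree $d\ge2$ in $n$ upper-level and $m$ lower-level variables. If the lower-level points of the AKKT sequence are feasible and $m\ge8$, the worst-case growth is $\varepsilon^{-L}$, with $\log L$ of exact order $m(n+m)\log d$. The lower bound holds for every such sequence, with a linear objective and an affine monotone operator. For $d\ge5$, a second example makes $\log L$ at least of order $mn\log d$ for all AKKT sequences, provided $n\ge2$ and $m\ge4$. In both settings, $\log L=(1+o(1))mn\log d$ as $d$, $m$ and $n/m$ tend to infinity. The examples have nonconvex lower-level sets; for convex sets, $\log L=O((n+m)\log d)$. We deduce lower bounds for KKT multipliers under partial calmness and for the orders of Hölder error bounds.

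**Keywords.** Approximate KKT conditions; Bilevel optimization; Gap function; Łojasiewicz exponent; Variational inequality.

## 1. INTRODUCTION

This paper concerns the generalized bilevel problem

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad x\in X,\ y\in S(x), \tag{1.1}$$

in which $S(x)$ consists of the points $y\in Y(x)$ that solve the variational inequality

$$\langle F(x,y),y-z\rangle\le0\quad\forall z\in Y(x). \tag{1.2}$$

Here $X=\{x\in\mathbb R^n: g(x)\le0\}$ and $Y(x)=\{y\in\mathbb R^m: G(x,y)\le0\}$, where $g$ and $G$ have $p$ and $q$ components. The sets $Y(x)$ need not be convex.

Ye, Zhu and Zhu [1] obtained KKT conditions for (1.1) by penalizing the gap function of (1.2). Recently, El Idrissi, Kalmoun and Lafhim [2] introduced approximate KKT (AKKT) conditions in the spirit of [3]. These need no partial calmness, but the multiplier $\mu^k$ of the gap function may diverge. The passage from AKKT to KKT in [2, Theorem 6.1] assumes that it does not. For convex lower levels, Bai, Zeng and Zhang [4] described the limits of related sequences with unbounded multipliers. Since the AKKT residuals are proposed in [2] as stopping criteria, it is natural to ask what bound on $\mu^k$ can be added to the existence result [2, Theorem 5.1].

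Such questions are tied to Łojasiewicz inequalities; see [5]. For an isolated zero of a system of degree $d$ in $N$ variables, the worst Łojasiewicz exponent lies between $d^N$ and $(2d)^N$ [6]; see also [7]. For systems containing a supremum, Li, Mordukhovich, Nghia and Pham [8] obtained explicit exponents using $n+1$ copies of the lower-level variable. Their estimates are therefore exponential in the *product* of the two dimensions. The bad examples known to us, including [7, Example 1] and the bilevel example of [9], are exponential only in the *number* of variables.

**Our contributions.** We show that the product of the dimensions is unavoidable, and that a variational inequality contributes a further term $m^2$. We work under the hypotheses of [2, Theorem 5.1], with polynomial data of degree at most $d$. Let $\mathcal L$ be the worst-case exponent in the estimate $\mu^k=O(\varepsilon_k^{-L})$, where $\varepsilon_k$ is the accuracy and the most favorable AKKT sequence may be chosen. Let $\mathcal L_{\rm feas}$ and $\mathcal L_{\rm ex}$ be the exponents obtained when the lower-level points must be feasible, or exact maximizers, as discussed in [2, Remark 5.1]. We prove that

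$$\mathcal L\le\mathcal L_{\rm feas}\le\mathcal L_{\rm ex}\le(4d+4)^{(m+1)(n+m+1)}, \tag{1.3}$$

$$\mathcal L_{\rm feas}\ge d^{(m-4)(n-1)+\frac38(m-4)(m-6)}\qquad(n\ge1,\ m\ge8,\ d\ge2), \tag{1.4}$$

$$\mathcal L\ge\left\lfloor\tfrac{d-1}2\right\rfloor^{(m-3)(n-1)}\qquad(n\ge2,\ m\ge3,\ d\ge5). \tag{1.5}$$

The upper bound does not depend on the number of constraints. If the sets $Y(x)$ are convex, it drops to $(4d+4)^{n+3m+1}$.

The lower bounds are the main results. Their constants are explicit. For instance, there is a quadratic problem with $n=m=10$ in which a KKT point has all its gap multipliers at least $2^{2^{63}}$.

Several ingredients are classical. Chains of powers appear in [6, 7, 9], and chains of convex inequalities in Sturm's example [10]. Reusing variables under a universal quantifier is familiar from Davenport and Heintz [11]. Here each link of an outer chain contains a whole inner chain, and a single test direction bounds the multiplier at every approximate stationary point of an AKKT sequence. An upper bound $d^{O(m(n+m))}$ could also be derived from quantifier elimination [12] and [7]. We use a direct critical point argument, in the tradition of [6, 12], to obtain the correct coefficient of $mn$.

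**Paper organization.** Section 2 defines the exponents. Section 3 proves a Łojasiewicz inequality for the gap function, and Section 4 deduces (1.3). Section 5 constructs the examples behind (1.4) and (1.5). Section 6 applies them to KKT multipliers and error bounds. Section 7 lists what remains open.

## 2. PRELIMINARIES

We write $u=(x,y)$ and $t_+=\max\{t,0\}$. The closed ball with center $u$ and radius $\delta$ is $\mathbb B^\delta(u)$. The gap function is

$$\varphi(u)=\sup\{\langle F(u),y-z\rangle: z\in Y(x)\},$$

and $Z(u)$ is the set of maximizers. On $\Omega=\{u: x\in X,\ y\in Y(x)\}$ we have $\varphi\ge0$. The feasible set of (1.1) is $\Theta=\{u\in\Omega:\varphi(u)=0\}$.

A system of inequalities satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at a solution if no nontrivial nonnegative combination of the active gradients vanishes. For smooth data, the hypotheses of [2, Theorem 5.1] at $\bar u=(\bar x,\bar y)$ read as follows.

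**(H)** For some $\delta_0>0$, the set $\operatorname{gph}Y\cap(\mathbb B^{\delta_0}(\bar x)\times\mathbb R^m)$ is compact, and at each of its points $(x,z)$ the system $G(x,\cdot)\le0$ satisfies MFCQ.

For $d\ge2$, let $\mathcal P(n,m,d)$ be the class of problems (1.1), with a distinguished local solution $\bar u$ satisfying (H), whose data $f,F,g,G$ are polynomials of degree at most $d$. Put

$$\Gamma(u,z,\lambda)=\begin{pmatrix}\nabla_xF(u)^\top(y-z)-\nabla_xG(x,z)^\top\lambda\\ \nabla_yF(u)^\top(y-z)+F(u)\end{pmatrix}.$$

We use the following case of the Gauvin–Dubeau theorem; compare [2, Theorem 4.1].

**Proposition 2.1** ([13])**.** *For a member of $\mathcal P(n,m,d)$, the function $\varphi$ is finite and Lipschitz near $\bar u$. For $u$ near $\bar u$, its Clarke subdifferential lies in the convex hull of the vectors $\Gamma(u,z,\lambda)$ with*

$$z\in Z(u),\quad\lambda\ge0,\quad F(u)+\nabla_yG(x,z)^\top\lambda=0,\quad G(x,z)^\top\lambda=0. \tag{2.1}$$

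A *tuple* consists of a point $u$, multipliers $\mu\ge0$ and $(\alpha,\beta)\in\mathbb R_+^{p+q}$, and triples $(z^r,\lambda^r,\gamma_r)\in\mathbb R^m\times\mathbb R_+^{q}\times\mathbb R_+$, $r=1,\dots,n+m+1$, with $\sum_r\gamma_r=1$. Set

$$R=(R_x,R_y)=\nabla f(u)+(\nabla g(x)^\top\alpha,0)+\nabla G(u)^\top\beta+\mu\sum_r\gamma_r\Gamma(u,z^r,\lambda^r).$$

The *residual* of the tuple is

$$\operatorname{res}=\max\Big\{\|R_x\|,\ \|R_y\|,\ \max_r\|F(u)+\nabla_yG(x,z^r)^\top\lambda^r\|\Big\}.$$

**Definition 2.1** ([2, Definition 5.1], for smooth data)**.** A sequence of tuples is an *AKKT sequence* at $\bar u$ if:

- $u^k\to\bar u$, $\operatorname{res}_k\to0$, and $z^{r,k}\to\bar z^r\in Z(\bar u)$ for every $r$;
- for large $k$, we have $\alpha_i^k=0$ if $g_i(\bar x)<0$, $\beta_j^k=0$ if $G_j(\bar u)<0$, and $\lambda_j^{r,k}=0$ if $G_j(\bar x,\bar z^r)<0$.

We call the sequence *feasible* if $z^{r,k}\in Y(x^k)$ for all $r,k$, and *exact* if $z^{r,k}\in Z(u^k)$ for all $r,k$. Neither notion requires $u^k\in\Omega$. The sequences constructed in [2, Theorem 5.1] are exact. A *KKT tuple* is one that forms a constant AKKT sequence.

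**Definition 2.2.** The *accuracy* of the $k$th tuple is $\varepsilon_k=\max\{\operatorname{res}_k,\|u^k-\bar u\|\}$. The number $\mathcal L=\mathcal L(n,m,d)$ is the infimum of all $L>0$ such that every member of $\mathcal P(n,m,d)$ has an AKKT sequence with

$$\sup_k\mu^k\varepsilon_k^L<\infty.$$

Restricting to feasible or exact sequences defines $\mathcal L_{\rm feas}$ and $\mathcal L_{\rm ex}$.

We also use two standard facts about complex varieties. The first is the algebraic Sard theorem: for a polynomial map from a smooth variety to $\mathbb C^a$, the points where the differential is not onto are mapped into a proper algebraic subset. The second follows from Bézout's inequality [14, Example 12.3.1]: a linear section of an irreducible projective variety of degree $D$ has at most $D$ irreducible components.

## 3. A ŁOJASIEWICZ INEQUALITY FOR THE GAP FUNCTION

In this section, we follow the degree of a function through a partial minimization.

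**Definition 3.1.** A continuous function on a Euclidean space is *piecewise algebraic of degree at most $\Delta$* if its graph is covered by the zero sets of finitely many nonzero real polynomials of degree at most $\Delta$.

This class is closed under changes of sign, finite maxima and finite minima.

**Lemma 3.1.** *Let $h:\mathbb R^a\times\mathbb R^b\to\mathbb R$ be piecewise algebraic of degree at most $\Delta$, where $\Delta\ge2$, and let $B\subset\mathbb R^b$ be a closed ball. Then $v(s)=\min_{\omega\in B}h(s,\omega)$ is piecewise algebraic of degree at most $4^b\Delta^{b+1}$. The same holds for the maximum.*

*Proof.* It suffices to treat the minimum, which is continuous. Write $\zeta=(s,\sigma,\omega)$ and $\pi(\zeta)=(s,\sigma)$. The boundary of the open set

$$U=\{\zeta: h(s,\omega)<\sigma,\ \omega\in\operatorname{int}B\}$$

is covered by the zero sets of finitely many nonzero polynomials $Q_j$ of degree at most $\Delta$. For a vector $\eta$ with positive entries, the set

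$$U_\eta=\{\zeta\in U:|Q_j(\zeta)|\ge\eta_j\text{ for all }j\}$$

is therefore closed. Since $B$ is compact, $\pi(U_\eta)$ is closed as well.

For each index set $I$ with $1\le|I|\le b+1$ and each choice of signs, consider the complex variety $V=\{Q_j=\pm\eta_j,\ j\in I\}$. By Sard's theorem, we may let $\eta\to0$ along a sequence for which the gradients $\nabla Q_j$, $j\in I$, are independent on every such $V$. Let $C\subset V$ be the set where the partial gradients $\nabla_\omega Q_j$, $j\in I$, are dependent.

*Step 1. The sets $\pi(C)$ cover the boundary of $\pi(U_\eta)$.* Let $\zeta\in U_\eta$. If the $\omega$-gradients of the constraints active at $\zeta$ are independent, the implicit function theorem shows that $\pi(\zeta)$ is an interior point of $\pi(U_\eta)$. Otherwise, some subfamily of at most $b+1$ of them is dependent, and $\zeta$ lies in one of the sets $C$.

*Step 2. The degree of $\pi(C)$.* At a point of $C$, some nonzero combination of the full gradients has zero $\omega$-part. Hence the differential of $\pi|_V$ is not onto there. The Zariski closure of $\pi(C)$ thus has dimension at most $a$. Let $W$ be the union of its components of dimension $a$.

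Since $\pi(C)$ is constructible, a general complex line meets it in exactly $\deg W$ points. Identify the preimage of this line under $\pi$ with $\mathbb C^{b+1}$, and put $e=|I|$. In $\mathbb C^{b+1}\times\mathbb P^{e-1}$, consider the equations

$$\theta_i(Q_j\mp\eta_j)=0\quad(i,j\in I),\qquad\sum_{j\in I}\theta_j\nabla_\omega Q_j=0.$$

Their solution set maps onto those $\deg W$ points, so it has at least $\deg W$ irreducible components. Homogenize the equations to bidegree $(\Delta,1)$. The solution set becomes an open part of a linear section of the Segre–Veronese embedding of $\mathbb P^{b+1}\times\mathbb P^{e-1}$. The degree of this embedding gives

$$\deg W\le\binom{b+e}{b+1}\Delta^{b+1}\le4^b\Delta^{b+1}.$$

Choose a real polynomial $P$ of at most this degree that vanishes on the real points of $W$ and has coefficient vector of norm one. The number of choices of $I$ and of signs does not depend on $\eta$. After passing to a subsequence, each $P$ converges to a nonzero polynomial $P^*$.

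*Step 3. The polynomials $P^*$ cover the graph of $v$.* Let $O$ be an open ball centered on that graph. The nonempty open set $O\cap\{\sigma<v(s)\}$ misses $\pi(U)$. The nonempty open set $U\cap\pi^{-1}(O)$ contains a point where no $Q_j$ vanishes. Hence $O$ contains an interior point of $\pi(U_\eta)$ for small $\eta$.

Remove from $O$ the components of dimension less than $a$ found in Step 2. Their real points have codimension at least two, so the remainder is connected and dense in $O$. It must meet the boundary of $\pi(U_\eta)$, and by Step 1 it does so in some $W$. Thus $\prod P$ has a zero in $O$ for all small $\eta$, and $\prod P^*$ has a zero in the closure of $O$. Shrinking $O$ completes the proof. ☐

**Lemma 3.2.** *Let $h,\psi:\mathbb R^b\to\mathbb R$ be piecewise algebraic of degree at most $\Delta$, where $\Delta\ge2$, and let $B$ be a closed ball. If $h>0$ on $B\cap\{\psi>0\}$, then $h\ge c\psi^L$ on that set for some $c>0$, where $L=4^b\Delta^{b+1}$.*

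*Proof.* The function

$$v(t)=\min_{\omega\in B}\max\{h(\omega),\,t-\psi(\omega)\}$$

is positive for $t>0$. By Lemma 3.1, its graph is covered by finitely many curves $P(t,\sigma)=0$ of degree at most $L$. For the part with $t>0$, we may divide each $P$ by a power of $\sigma$ and assume $P(t,0)\not\equiv0$. For small $t>0$, a suitable $P$ then gives

$$c_1t^L\le|P(t,0)|=|P(t,0)-P(t,v(t))|\le c_2v(t),$$

with positive constants independent of $t$. By continuity, $v(t)\ge ct^L$ on any given interval $(0,t_0]$, for some $c>0$. Now take $t=\psi(\omega)$. ☐

For a member of $\mathcal P(n,m,d)$, we regularize the objective as in [2, Lemma 5.1], and put

$$\tilde f(u)=f(u)-f(\bar u)+\tfrac12\|u-\bar u\|^2,\qquad T=\{u\in\Omega\cap\mathbb B^\delta(\bar u):\tilde f(u)\le0\}.$$

Here $\delta<\min\{1,\delta_0\}$ is so small that Proposition 2.1 applies on $\mathbb B^\delta(\bar u)$ and $\bar u$ minimizes $f$ on $\Theta\cap\mathbb B^\delta(\bar u)$. Then $\bar u$ is the only zero of $\varphi$ in $T$.

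**Theorem 3.1.** *For every member of $\mathcal P(n,m,d)$, there is $c>0$ such that*

$$\varphi(u)\ge c\|u-\bar u\|^L\quad\forall u\in T,$$

*where $L=(4d+4)^{(m+1)(n+m+1)}$. If $Y(x)$ is convex for all $x\in\mathbb B^\delta(\bar x)$, one may take $L=(4d+4)^{n+3m+1}$.*

*Proof.* Choose a closed ball $B$ containing $Y(x)$ for all $x\in\mathbb B^\delta(\bar x)$, and define

$$\Phi(u)=\max_{z\in B}\ \min\{\langle F(u),y-z\rangle,\ -G_1(x,z),\dots,-G_q(x,z)\}.$$

By Lemma 3.1, $\Phi$ is piecewise algebraic of degree at most $\Delta=4^m(d+1)^{m+1}$. On $T$ we have $0\le\Phi\le\varphi$. By MFCQ, the strictly feasible points are dense in $Y(x)$, so $\Phi>0$ on $T\setminus\{\bar u\}$.

Consequently, $h=\max_{i,j}\{\Phi,\tilde f,g_i,G_j\}$ is positive on $\mathbb B^\delta(\bar u)\setminus\{\bar u\}$ and equals $\Phi$ on $T$. Apply Lemma 3.2 with $\psi=\|u-\bar u\|$. The resulting exponent is

$$4^{n+m}\Delta^{n+m+1}\le(4d+4)^{(m+1)(n+m+1)}.$$

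Now let the sets $Y(x)$ be convex. By (H), the solutions $(z,\lambda)$ of (2.1) exist and are uniformly bounded for $u\in T$. By Carathéodory's theorem, $\lambda$ can be chosen with support in a set $I$ of at most $m$ indices. For each such $I$, let $h_I(u,z,\lambda_I)$ be the maximum of all the functions

$$\tilde f(u),\quad\|u-\bar u\|^2-\delta^2,\quad g_i(x),\quad G_j(u),\quad G_j(x,z),\quad\langle F(u),y-z\rangle,$$

$$-\lambda_j,\quad|\lambda_jG_j(x,z)|,\quad\|F(u)+\nabla_yG(x,z)^\top\lambda\|_\infty,$$

where $\lambda_j=0$ for $j\notin I$. This function has at most $n+3m$ variables and is piecewise algebraic of degree at most $d+1$.

If $h_I\le0$, then $u\in T$ and $z$ is a KKT point of a linear function on the convex set $Y(x)$. Hence $z\in Z(u)$, $\varphi(u)=0$ and $u=\bar u$. Lemma 3.2 therefore applies to $h_I$ and $\psi=\|u-\bar u\|$ on a large ball. Finally, $h_I=\varphi(u)$ whenever $u\in T$ and (2.1) holds. ☐

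## 4. UPPER BOUNDS FOR AKKT MULTIPLIERS

We now obtain a quantitative version of [2, Theorem 5.1].

**Theorem 4.1.** *Every member of $\mathcal P(n,m,d)$ has an exact AKKT sequence with $\sup_k\mu^k\varepsilon_k^L<\infty$, where $L=(4d+4)^{(m+1)(n+m+1)}$. If $Y(x)$ is convex for $x$ near $\bar x$, one may take $L=(4d+4)^{n+3m+1}$.*

*Proof.* Let $C>0$ be a Lipschitz constant of $\tilde f$ on $\mathbb B^\delta(\bar u)$. Any minimizer $u$ of $\tilde f+k\varphi$ on $\Omega\cap\mathbb B^\delta(\bar u)$ has value at most zero. It therefore lies in $T$, and Theorem 3.1 gives

$$kc\|u-\bar u\|^L\le k\varphi(u)\le C\|u-\bar u\|.$$

Hence $\|u-\bar u\|\le\rho_k:=(C/(ck))^{1/(L-1)}$.

For fixed $k$, minimize

$$\tilde f(u)+k\varphi(u)+\tfrac\nu2\big(\|g(x)_+\|^2+\|G(u)_+\|^2\big)$$

over $\mathbb B^\delta(\bar u)$. As $\nu\to\infty$, every accumulation point of the minimizers solves the preceding problem. For some $\nu$ there is thus a minimizer $u^k$ with $\|u^k-\bar u\|\le2\rho_k$.

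For large $k$, this point is interior to the ball. Fermat's rule, Proposition 2.1 and Carathéodory's theorem yield a tuple with

$$\mu^k=k,\quad\alpha^k=\nu g(x^k)_+,\quad\beta^k=\nu G(u^k)_+,\quad R=\bar u-u^k,$$

whose pairs $(z^{r,k},\lambda^{r,k})$ satisfy (2.1).

Along a subsequence, each $z^{r,k}$ converges, and the limit lies in $Z(\bar u)$ by continuity of $\varphi$. The multipliers of constraints inactive in the limit vanish for large $k$. We obtain an exact AKKT sequence with $\varepsilon_k\le2\rho_k$, so even $\mu^k\varepsilon_k^{L-1}$ is bounded. ☐

## 5. LOWER BOUNDS FOR AKKT MULTIPLIERS

The examples impose a chain of inequalities on the coordinates of $u$. Each inequality is imposed by its own piece of $Y(x)$, and all pieces use the same lower-level variables. We first explain how to join the pieces without losing MFCQ.

Let $\|x\|\le1$. A *cell* is a uniformly bounded family of sets in $\mathbb R^{m-1}$ given, for some ordering of the coordinates, by finitely many polynomial inequalities

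$$\pm\omega_j+P(x,\omega_1,\dots,\omega_{j-1})\le0.$$

We require that an upper and a lower bound on the same coordinate are never active together. A cell satisfies MFCQ: in a nontrivial nonnegative combination of active gradients, the last coordinate whose bounds carry a positive multiplier cannot cancel.

Given cells $C_i(x)=\{\omega:H_{ij}(x,\omega)\le0\ \forall j\}$, $i=0,\dots,N$, choose $K>0$ such that every $H_{ij}$ is less than $4K$ on their union. Put $\chi_i(s)=(s-4i)(4i+3-s)$. Define $Y(x)$ as the set of $z=(s,\omega)$ satisfying

$$0\le s\le4N+1,\qquad(s-4i-1)(4i+4-s)\le0\quad(0\le i<N), \tag{5.1}$$

$$H_{ij}(x,\omega)+K\chi_i(s)\le0\quad\text{for all }i,j. \tag{5.2}$$

**Lemma 5.1.** *For $\|x\|\le1$, the following hold.*

(a) *If $(s,\omega)\in Y(x)$, then $s\in[4i,4i+1]$ for a unique $i$. Moreover, $\omega\in C_i(x)$, and the constraints (5.2) of all other cells are inactive.*

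(b) *If $\omega\in C_i(x)$, then $(4i,\omega)\in Y(x)$.*

(c) *Hypothesis (H) holds at $\bar x=0$ with $\delta_0=1$.*

*Proof.* System (5.1) describes the union of the intervals $[4i,4i+1]$. On the $i$th interval, $\chi_i\ge0$ and $\chi_i'\ge1$. On the other intervals, $\chi_i\le-4$. This proves (a), (b) and compactness.

Suppose that a nonnegative combination of active gradients vanishes. If $4i<s\le4i+1$, all active constraints have positive $s$-derivative, so the combination is trivial. If $s=4i$, the multipliers of (5.2) vanish by MFCQ for $C_i(x)$. Exactly one constraint in (5.1) is then active, and its derivative is nonzero. ☐

In case (a), we say that the point lies in *piece $i$*. We always take $C_0=[0,1]^{m-1}$.

**The first construction.** Let $n\ge1$, $m\ge8$ and $d\ge2$, and set

$$M=m-3,\qquad J=\lfloor M/2\rfloor,\qquad N=n-1+J.$$

Write $x=(x_0,\dots,x_{n-1})$ and $z=(s,z_o,z_c,z_1,\dots,z_M)$, and label the coordinates of $y$ in the same way. The variables of the chain are

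$$v_l=x_l\quad(1\le l\le n-1),\qquad v_{n-1+j}=y_{J+j}\quad(1\le j\le J).$$

Let $e_o$ be the unit vector of the coordinate $z_o$, and define

$$f=-v_1,\qquad g=-x_0,\qquad F=e_o+Ay,\qquad\langle Ay,z\rangle=\sum_{j=1}^J(y_{J+j}z_j-y_jz_{J+j}). \tag{5.3}$$

The matrix $A$ is skew-symmetric, so $F$ is monotone.

For $1\le i\le N$, put

$$\nu_i=\min\{(i-n+2)_+,J\},\qquad\ell_i=M-\nu_i.$$

In cell $i$, abbreviate $(\xi_1,\dots,\xi_{\ell_i})=(z_{\nu_i+1},\dots,z_M)$ and $w=\xi_{\ell_i}$. Let

$$b_{ii}=-w,\qquad b_{i,i+1}=1,\qquad b_{il}=0\ \text{ otherwise}.$$

The cell $C_i(x)$ is given by

$$\begin{aligned}
&\xi_j\ge-\tfrac12\ \ (j\le\ell_i),\qquad\xi_1\le\tfrac12,\qquad\xi_{j+1}\le\xi_j^d\ \ (j<\ell_i),\\
&\max\{0,\ \xi_1w,\ -\xi_1,\dots,-\xi_{\ell_i}\}\le z_c\le1,\\
&b_{i,n-1+j}\le z_j\le2\qquad(1\le j\le\nu_i),\\
&x_0z_c+\sum_{l=1}^{n-1}b_{il}x_l\le z_o\le3.
\end{aligned} \tag{5.4}$$

The maximum stands for separate inequalities. Since $|\xi_j|\le\frac12$, each lower bound is strictly below the corresponding upper bound. Thus (5.4) is a cell, in the order displayed. We define $Y(x)$ by (5.1) and (5.2). All data have degree at most $d$.

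By the choice of $\nu_i$,

$$n-1+\nu_i\ge\min\{i+1,N\}. \tag{5.5}$$

In particular, the chain variables that multiply a coordinate $\xi_j$ in $\langle Ay,z\rangle$ have indices at least $i+2$.

**Lemma 5.2.** *Let $u\in\Omega$, with $\|x\|\le1$ and $y$ in piece $0$. For $1\le i\le N$ and $0<\tau\le\frac12$,*

$$v_i\le\tau x_0+\tau^{-d^{\ell_i-1}}\Big(\varphi(u)+\sum_{l>i}(v_l)_+\Big). \tag{5.6}$$

*If also $\varphi(u)=0$, then all $v_i$ are nonpositive. The point $\bar u=0$ is a local solution, and $Z(0)=\{z\in Y(0):z_o=0\}$.*

*Proof.* Choose $z$ in piece $i$ with $s=4i$, $\xi_j=\tau^{d^{j-1}}$ and $z_c=\tau w$. Put $z_o,z_1,\dots,z_{\nu_i}$ at their lower bounds. We have $y\ge0$, $0\le\xi_j\le1$ and $\langle Ay,y\rangle=0$. Using (5.5), we obtain

$$-\varphi(u)\le y_o-\varphi(u)\le z_o+\langle Ay,z\rangle\le(\tau x_0-v_i)w+\sum_{l>i}(v_l)_+.$$

This is (5.6). If $\varphi(u)=0$, backward induction on $i$, with $\tau\to0$ at each step, gives $v_i\le0$.

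Finally, $F(0)=e_o$ and $z_o\ge0$ on $Y(0)$. Hence $0\in\Theta$, the set $Z(0)$ is as stated, and $f\ge0$ at nearby feasible points. ☐

Next we construct a descent direction for $f$ that violates the chain very little. Set

$$D_i=1+d^{\ell_i-1},\qquad L_1=1,\qquad L_{i+1}=D_iL_i,\qquad L=L_{N+1}.$$

For $0<t\le\frac12$, put $t_i=t^{L_i}/32$. Let $\hat u=(\hat x,\hat y)$ have $\hat x_0=1$, chain variables $t_1,\dots,t_N$, and all other coordinates zero. Since every $D_i\ge2$,

$$(4t_i)^{D_i}\le\tfrac12t_{i+1},\qquad\sum_{l\ge i+2}t_l\le\tfrac13t_{i+1},\qquad\|\hat x\|+\|\hat y\|\le2. \tag{5.7}$$

**Lemma 5.3.** *Let $\|x\|\le1$, $z\in Y(x)$ and $\theta\in[\frac12,2]$. If $z$ lies in piece $0$, then $\langle A\hat y,z\rangle\ge0$. If $z$ lies in piece $i\ge1$, then*

$$\theta\Big(z_c+\sum_{l=1}^{n-1}b_{il}t_l\Big)+\langle A\hat y,z\rangle\ge-\frac{t^L}{128}. \tag{5.8}$$

*Proof.* We have $\langle A\hat y,z\rangle=\sum_{j=1}^Jt_{n-1+j}z_j$, which settles piece $0$. For $i\ge1$, we first show that

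$$\sigma w-z_c\le\sigma^{D_i}\qquad(0<\sigma\le1). \tag{5.9}$$

We may assume $\sigma w>z_c$. Then $w>0$, and $\xi_1w\le z_c$ gives $\xi_1<\sigma$. Suppose that some $\xi_j$ is negative, and take the last such index. The first two lines of (5.4) give

$$w\le|\xi_j|\le z_c<\sigma w,$$

a contradiction. Hence all $\xi_j$ are nonnegative, and $w\le\xi_1^{d^{\ell_i-1}}\le\sigma^{D_i-1}$. This proves (5.9).

By (5.4) and (5.5), the left side of (5.8) is at least

$$\theta z_c-\theta't_iw+\tfrac12t_{i+1}\mathbf 1_{\{i<N\}}-\tfrac12\sum_{l=i+2}^Nt_l,$$

where $\theta'\in\{\theta,1\}$. If $w\le0$, the first two terms are nonnegative. Otherwise, (5.9) and (5.7) bound their sum below by

$$\tfrac12(z_c-4t_iw)\ge-\tfrac12(4t_i)^{D_i}\ge-\tfrac14t_{i+1}.$$

For $i<N$, the total is therefore at least $(-\frac14+\frac12-\frac16)t_{i+1}\ge0$. For $i=N$, it is at least $-t_{N+1}/4=-t^L/128$. ☐

We can now prove (1.4). Write

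$$E=(m-4)(n-1)+\tfrac38(m-4)(m-6).$$

**Theorem 5.1.** *Let $n\ge1$, $m\ge8$ and $d\ge2$. There is a member of $\mathcal P(n,m,d)$, with $f$ linear and $F$ affine and monotone, such that every feasible AKKT sequence satisfies*

$$\operatorname{res}_k>0\quad\text{and}\quad\mu^k\ge(128\operatorname{res}_k)^{-d^E}$$

*for all large $k$. In particular, $\mathcal L_{\rm feas}\ge d^E$.*

*Proof.* The problem above belongs to $\mathcal P(n,m,d)$ by Lemmas 5.1 and 5.2.

*Step 1. The size of $L$.* Since $\sum_i\nu_i\le J(J+1)/2+J$,

$$\sum_{i=1}^N(\ell_i-1)\ge(m-4)(n-1+J)-\tfrac12J(J+3).$$

The right side equals $E$ for even $m$ and $E+(2m-15)/8$ for odd $m$. Hence $L-1\ge d^E$.

*Step 2. The available multipliers.* Consider a feasible AKKT sequence. If the limit $\bar z^r$ lies in piece $i$, then $\bar z_o^r=0$. The constraint (5.2) that comes from the lower bound on $z_o$ forces $\chi_i=0$ there. The constraint that comes from the upper bound on $z_o$ is thus inactive.

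For large $k$, the tuple consequently has the following properties, where we omit $k$.

(i) $\|x\|\le1$, and $\beta$ is supported on the constraints active at $\bar u=0$.

(ii) Each $z^r$ lies in $Y(x)$. The vector $\lambda^r$ vanishes on the constraints of the other pieces and on the upper bound for $z_o$.

*Step 3. The estimate.* We claim that every tuple with properties (i) and (ii) satisfies

$$\mu\ge(128\varepsilon)^{1-L}\quad\text{whenever}\quad\operatorname{res}\le\varepsilon,\quad0<\varepsilon\le\tfrac1{256}. \tag{5.10}$$

Take the inner product of $R$ with $\hat u$. The objective contributes $-t/32$, and the upper-level constraint contributes $-\alpha\le0$. The constraints active at $0$ are $-s\le0$ and $-\omega_j+K\chi_0(s)\le0$. Their derivatives along $\hat u$ are nonpositive at every point. Hence the contribution of $\beta$ is nonpositive.

By skew-symmetry, the $y$-part of $\Gamma(u,z,\lambda)$ is $e_o+Az$, whatever $u$ is. Its inner product with $\hat y$ is $-\langle A\hat y,z\rangle$. For $z^r$ in piece $0$, the $x$-part vanishes, so $\langle\Gamma,\hat u\rangle\le0$.

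For $z^r$ in piece $i\ge1$, only the lower bound on $z_o$ depends on $x$. Let $\theta$ be its multiplier. The $z_o$-component of $F+\nabla_yG^\top\lambda^r$ is $1-\theta$, so $\theta\in[\frac12,2]$. Moreover, $-\langle\Gamma,\hat u\rangle$ is exactly the left side of (5.8). Altogether,

$$-2\varepsilon\le\langle R,\hat u\rangle\le-\frac t{32}+\frac{\mu t^L}{128}.$$

The choice $t=128\varepsilon$ gives $\mu\ge2t^{1-L}$, which proves (5.10). Since $\mu$ is finite, the residual cannot vanish. Taking $\varepsilon=\operatorname{res}_k$ completes the proof. ☐

**Remark 5.1.** Feasibility of the points $z^{r,k}$ is essential for this example. Let $n=1$, so that $f=-y_{J+1}$. Let $\lambda$ assign the value $1$ to the constraint $-z_o+K\chi_0(s)\le0$, the value $3K$ to $-s\le0$, and zero to all others. Take

$$u^k=0,\quad\mu^k=k,\quad\alpha^k=0,\quad\beta^k=k\lambda,\quad\lambda^{r,k}=\lambda,\quad z^{r,k}=-e_1/k,$$

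where $e_1$ is the unit vector of $z_1$. This is an AKKT sequence with zero residual, and its points violate $z\in Y(0)$ by only $1/k$. Thus the choice made in [2, Remark 5.1] can change the size of the multipliers drastically.

To treat all AKKT sequences, we need an inequality like (5.9) that also holds outside $Y(x)$. A sum of squares provides one, at the cost of a higher degree.

**Theorem 5.2.** *Let $n\ge2$, $m\ge3$, $d\ge5$ and $\kappa=\lfloor(d-1)/2\rfloor$. There is a member of $\mathcal P(n,m,d)$, with $f$ linear and $F$ constant, such that every AKKT sequence satisfies*

$$\operatorname{res}_k>0\quad\text{and}\quad\mu^k\ge(128\operatorname{res}_k)^{-\kappa^{(m-3)(n-1)}}$$

*for all large $k$. In particular, (1.5) holds.*

*Proof.* Let $N=n-1$, $\ell=m-2$ and $z=(s,z_o,\xi_1,\dots,\xi_\ell)$. Take $f=-x_1$, $g=-x_0$ and $F=e_o$, and define

$$w(\xi)=\tfrac14\xi_\ell^2,\qquad c(\xi)=\xi_1^2w(\xi)+\kappa^{2\ell}\sum_{j=1}^{\ell-1}(\xi_{j+1}-\xi_j^\kappa)^2.$$

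With the convention $x_n=0$, let $C_i(x)$, $1\le i\le N$, be the cell

$$|\xi_j|\le\tfrac12,\qquad x_0c(\xi)-x_iw(\xi)+x_{i+1}\le z_o\le K'. \tag{5.11}$$

Here the constant $K'$ exceeds all values of the lower bound for $\|x\|\le1$. Join the cells by Lemma 5.1. The degree is $2\kappa+1\le d$.

*Step 1. Local optimality.* As before, $0$ is feasible and $Z(0)=\{z\in Y(0):z_o=0\}$. For $0<\tau\le\frac14$, the choice $\xi_1=\sqrt\tau$, $\xi_{j+1}=\xi_j^\kappa$ gives $w>0$ and $c=\tau w$. A feasible point near $0$ has $y_o\ge0$, so it satisfies

$$(\tau x_0-x_i)w+x_{i+1}\ge0.$$

Backward induction gives $x_i\le0$ for $1\le i\le N$. Hence $0$ is a local solution.

*Step 2. A substitute for (5.9).* Put $D=1+\kappa^{\ell-1}$. We claim that

$$\sigma w(\xi)-c(\xi)\le\sigma^D\qquad(\xi\in[-1,1]^\ell,\ 0<\sigma\le1). \tag{5.12}$$

If the left side is positive, then $\xi_1^2<\sigma$ and $|\xi_{j+1}-\xi_j^\kappa|\le\kappa^{-\ell}|\xi_\ell|/2$. The $a$th power is $a$-Lipschitz on $[-1,1]$, so telescoping yields

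$$\big|\xi_\ell-\xi_1^{\kappa^{\ell-1}}\big|\le\sum_{j=1}^{\ell-1}\kappa^{\ell-1-j}|\xi_{j+1}-\xi_j^\kappa|\le\tfrac12|\xi_\ell|.$$

Therefore $w\le\xi_1^{2\kappa^{\ell-1}}\le\sigma^{D-1}$, which proves (5.12).

*Step 3. The estimate.* Define $t_i$ and $\hat u$ as before, with all $D_i=D$ and $\hat y=0$. Then $L=D^{n-1}$, and (5.7) holds. The last part of the proof of Lemma 5.3, with (5.12) in place of (5.9), gives

$$\theta\big(c(\xi)-t_iw(\xi)+t_{i+1}\mathbf 1_{\{i<N\}}\big)\ge-\frac{t^L}{128} \tag{5.13}$$

for all $\xi\in[-1,1]^\ell$ and $\theta\in[\frac12,2]$.

Consider any AKKT sequence. For large $k$, the $\xi$-coordinates of $z^{r,k}$ lie in $[-1,1]$, because their limits lie in $[-\frac12,\frac12]$. The supports of $\beta^k$ and $\lambda^{r,k}$ are restricted as in Step 2 of Theorem 5.1, since those restrictions depend only on the limits.

If $\bar z^r$ lies in piece $0$, then $\langle\Gamma,\hat u\rangle=0$. Otherwise, $-\langle\Gamma,\hat u\rangle$ is the left side of (5.13), with $|1-\theta|\le\operatorname{res}_k$. The other terms of $\langle R,\hat u\rangle$ are estimated as before, and (5.10) follows. Finally, $L-1\ge\kappa^{(m-3)(n-1)}$. ☐

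**Remark 5.2.** In Theorem 5.2, the lower level minimizes the linear function $y_o$. The result therefore also applies to the value function reformulation of ordinary bilevel programs. In both theorems, adding $\frac12\|u\|^2$ to $f$ makes $0$ a strict local solution with quadratic growth. This changes the residual by at most $\|u^k\|$, so the lower bounds persist with $2\varepsilon_k$ in place of $\operatorname{res}_k$.

Taking logarithms in Theorems 4.1, 5.1 and 5.2 gives the following summary. The symbol $\asymp$ denotes equality up to absolute positive factors.

**Corollary 5.1.**

(a) *For $n\ge1$, $m\ge8$ and $d\ge2$, we have $\log\mathcal L_{\rm feas}\asymp\log\mathcal L_{\rm ex}\asymp m(n+m)\log d$.*

(b) *For $n\ge m\ge4$ and $d\ge5$, we have $\log\mathcal L\asymp mn\log d$.*

(c) *As $d$, $m$ and $n/m$ tend to infinity, the logarithm of each of the three exponents is $(1+o(1))mn\log d$.*

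## 6. CONSEQUENCES FOR KKT CONDITIONS AND ERROR BOUNDS

By [2, Theorem 3.1], partial calmness means that $\bar u$ locally minimizes $f+\mu\varphi$ on $\Omega$ for some $\mu>0$. It permits a constant multiplier [2, Remark 6.1]. The next result shows how large that constant may have to be.

**Theorem 6.1.** *Let $n\ge1$, $m\ge8$, $d\ge2$ and $0<\varepsilon\le1/256$. In the problem of Theorem 5.1, replace the objective by $f_\varepsilon=-v_1+\varepsilon x_0$. Then $0$ is a partially calm local solution and has a KKT tuple. Every KKT tuple at $0$ satisfies*

$$\mu\ge(128\varepsilon)^{-d^E}.$$

*Proof.* We claim that, for every $i$ and every $\eta\in(0,1]$, there is $C>0$ such that

$$(v_i)_+\le\eta x_0+C\varphi(u)$$

for all $u$ as in Lemma 5.2. Recall that $x_0\ge0$ on $\Omega$, and argue by backward induction. Use (5.6) with $\tau=\eta/2$, and apply the claim for $l>i$ with $\eta\tau^{d^{\ell_i-1}}/(2N)$ in place of $\eta$. This gives the claim for $i$.

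Taking $i=1$ and $\eta=\varepsilon$ shows that $f_\varepsilon+C\varphi\ge0$ on $\Omega$ near $0$. This proves local optimality and partial calmness. The joint system $g\le0$, $G\le0$ satisfies MFCQ at $0$, by Lemma 5.1 and $\nabla g\ne0$. The Lipschitz multiplier rule [15, Theorem 6.1.1] and Proposition 2.1 therefore provide a KKT tuple.

Any KKT tuple for $f_\varepsilon$ has properties (i) and (ii) from the proof of Theorem 5.1. Its residual for the original objective $f$ is $\varepsilon$. Now apply (5.10). ☐

**Example 6.1.** Let $n=m=10$ and $d=2$. Then $N=12$ and $E=63$, and one may take $K=4$. The constraints are quadratic, with coefficients in $\frac12\mathbb Z$ of absolute value below $10^4$. For the objective $-x_1+x_0/256$, the origin is a partially calm local solution, and each of its KKT tuples has

$$\mu\ge2^{2^{63}}.$$

The examples also restrict error bounds. We say that an error bound of *order* $L'$ holds at a point if, near that point, the distance to the solution set is at most a constant times the violation raised to the power $1/L'$.

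**Theorem 6.2.**

(a) *Let $n\ge1$, $m\ge8$ and $d\ge2$. In the problem of Theorem 5.1, any error bound for $\Theta$ in terms of $\varphi$, valid on $\Omega$ near $0$, has order at least $d^E$.*

(b) *Let $m\ge8$ and $d\ge2$. There is an affine monotone variational inequality over a compact set $Y\subset\mathbb R^m$, defined by inequalities of degree at most $d$ satisfying MFCQ, with the following property. At one of its solutions, every error bound on $Y$ in terms of the gap function has order at least $d^{\frac38(m-4)(m-6)}$.*

(c) *Let $n\ge2$, $\ell\ge1$ and $d\ge5$. There are $n-1$ polynomials $P_i(x,\xi)$ of degree at most $d$, linear in $x\in\mathbb R^n$, such that every error bound at $0$ for the system*

$$P_i(x,\xi)\le0\quad\forall\xi\in[-\tfrac12,\tfrac12]^\ell,\quad i=1,\dots,n-1,$$

*has order at least $\lfloor(d-1)/2\rfloor^{(\ell-1)(n-1)}$.*

*Proof.* (a) Fix a small $\rho>0$. The point $\rho\hat u$ lies in $\Omega$, and Lemma 5.3 with $\theta=1$ gives $\varphi(\rho\hat u)\le\rho t^L/128$. Feasible points near $0$ have $v_1\le0$, so $\operatorname{dist}(\rho\hat u,\Theta)\ge\rho t/32$. Letting $t\to0$ shows that the order is at least $L$.

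(b) Take $n=1$ and fix $x_0=1$. Then $z_o\ge0$ on $Y(1)$, so $y=0$ is a solution. By Lemma 5.2, nearby solutions have $v_1\le0$. By Lemma 5.3, the gap at $\hat y$ is at most $t^L/128$. Since $\hat y\to0$ as $t\to0$, we conclude as in (a).

(c) Take $P_i=x_iw(\xi)-x_{i+1}-x_0c(\xi)$ from (5.11). All solutions have $x_1\le0$, by the induction in Step 1 of Theorem 5.2. By (5.13), the violation at $\rho\hat x$ is at most $\rho t^L/128$. Again we conclude as in (a). ☐

Part (c) concerns a system of the type studied in [8]. It shows that exponential dependence on the product of the dimensions cannot be removed from such error bounds, even for linear semi-infinite systems indexed by a cube.

## 7. CONCLUSION

For polynomial data, the AKKT existence theorem of [2] admits a power bound on the gap multiplier. With feasible lower-level points and $m\ge8$, the logarithm of the best exponent has order $m(n+m)\log d$. Allowing infeasible points does not change this order when $n\ge m$ and $d\ge5$. Convexity of the lower-level sets reduces it to at most order $(n+m)\log d$.

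Two questions remain open. For feasible sequences and large $d$, our bounds place the coefficient of $m^2$ between $3/8$ and $1$. For unrestricted sequences, we have not determined the order when $m$ is much larger than $n$, or when $d\le4$.

## REFERENCES

[1] J.J. Ye, D.L. Zhu, Q.J. Zhu, Exact penalization and necessary optimality conditions for generalized bilevel programming problems, SIAM J. Optim. 7 (1997), 481-507.

[2] R. El Idrissi, E.M. Kalmoun, L. Lafhim, Approximate KKT conditions for generalized bilevel optimization with a variational-inequality lower level, J. Nonlinear Var. Anal. 10 (2026), 829-844.

[3] R. Andreani, G. Haeser, J.M. Martínez, On sequential optimality conditions for smooth constrained optimization, Optimization, 60 (2011), 627-641.

[4] X. Bai, S. Zeng, J. Zhang, Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers, arXiv:2607.17772, 2026.

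[5] Z.Q. Luo, J.S. Pang, D. Ralph, S.Q. Wu, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, Math. Program. 75 (1996), 19-76.

[6] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999), 213-221.

[7] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, Forum Math. Sigma 12 (2024); arXiv:2211.10034.

[8] G. Li, B.S. Mordukhovich, T.T.A. Nghia, T.S. Pham, Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, Math. Program. 168 (2018), 313-346.

[9] Y. Beck, D. Bienstock, M. Schmidt, J. Thürauf, On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level, J. Optim. Theory Appl. 198 (2023), 428-447.

[10] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000), 1228-1248.

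[11] J.H. Davenport, J. Heintz, Real quantifier elimination is doubly exponential, J. Symbolic Comput. 5 (1988), 29-35.

[12] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[13] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982), 101-119.

[14] W. Fulton, Intersection Theory, 2nd ed., Springer, 1998.

[15] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley-Interscience, New York, 1983.
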